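\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gap}{\mathsf{G}}

\title{Beyond Markov Policies:\\ The Memory Cost of Stochastic Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy that maximizes expected return can forget its past. A policy that has to stochastically dominate a benchmark in general cannot. We study how much it must remember, in finite Markov decision processes with horizon $H\ge3$. Against a history-dependent benchmark with return in $[0,1]$, the worst-case $k$-th-order dominance gap of the best policy with $M$ memory states is {\bf i)} $\Theta(H/M)$ for $k=1$, {\bf ii)} $\Theta(\sqrt H/M)$ for $k=2$, and {\bf iii)} $\Theta_k(H/M^2)$ for every $k\ge3$. The upper bounds hold for all $M$ and do not depend on the numbers of states and actions. The lower bounds hold for $M\ge H\log^2H$ at first order and for $M\ge H^{3/2}$ at higher orders.

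We also find two exact exponents that apply to every memory size. A probability $p$ of falling below a given threshold can be matched up to $Hp^{M/(M+H-1)}$, and no larger exponent is possible. When the range of the benchmark is unrestricted, the second-order gap is bounded by its centered $L_H$ norm, and by no multiple of a lower centered norm, for any fixed memory size.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) usually searches over Markov policies. For expected returns this loses nothing, since every history-dependent policy has a Markov counterpart with the same mean \citep{derman}. The argument fails once the whole distribution of the return matters. An agent that is behind its target may need a gamble which an agent that is ahead should refuse, even though both are in the same state.

\subsection{Stochastic Dominance with Bounded Memory}

\paragraph{Stochastic dominance.} Cen et al.\ \citep{cen} proposed stochastic dominance (SD) as an optimality criterion for learning. They measure the failure of $k$-th-order dominance by a functional $\Omega_k$, and call a model approximately optimal if no competitor dominates it by a margin. In their application to RL, the competitors are policies that see only the current state. To certify optimality against all policies, one needs a class that can nearly dominate each of them.

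\paragraph{Challenges.} Storing the accumulated reward exactly gives such a class, but it can take exponentially many memory states. Storing it approximately raises two difficulties.
\begin{itemize}
\item Rounding errors build up over the horizon, and a policy with bounded memory cannot keep track of them.
\item Dominance concerns all thresholds at once. At first order, an arbitrarily small error in the return can move a constant amount of probability across a threshold.
\end{itemize}
We therefore ask:
\begin{center}
\textit{How much memory does a policy need to stochastically dominate an arbitrary policy?}
\end{center}

\subsection{Our contribution}

We give matching upper and lower bounds at every order, in the regimes listed below. Here $H\ge3$ is the horizon and $M$ is the number of memory states.
\begin{itemize}
\item For benchmarks with return in $[0,1]$, the worst-case gap $\Omega_k$ follows one of three rates (Theorem~\ref{thm:main}).
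\begin{center}
\begin{tabular}{lccc}
\toprule
& $k=1$ & $k=2$ & $k\ge3$\\
\midrule
Upper bound, for all $M$ & $O(H/M)$ & $O(\sqrt H/M)$ & $O_k(H/M^2)$\\
Proved tight when & $M\ge H\log^2H$ & $M\ge H^{3/2}$ & $M\ge H^{3/2}$\\
\bottomrule
\end{tabular}
\end{center}
\item To preserve all lower-tail probabilities up to a factor $e^\epsilon$ and an additive term $\delta$, it takes $\Theta\big(\frac H\epsilon\log(1+\frac\epsilon\delta)\big)$ states in the worst case, when $\delta\le\epsilon\le c/\log^2H$. At a single threshold, the best exponent for a tail probability is exactly $M/(M+H-1)$, for every $M$ (Theorem~\ref{thm:tail}).
\item Without a bound on the range, each step of the horizon costs moments. For a fixed target and $q\ge1$, some Markov policy has $L_q$ shortfall at most the $L_{qH}$ shortfall of the benchmark. No fixed amount of memory lowers the exponent $qH$ (Theorem~\ref{thm:moment}).
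\end{itemize}
Section~\ref{sec:model} sets up the problem, Section~\ref{sec:results} gives the constructions and theorems, and the appendices contain the proofs.

\paragraph{Notation.} We write $(x)_+=\max(x,0)$, $[n]=\{1,\dots,n\}$ and $\|X\|_p=(\E|X|^p)^{1/p}$. The positive constants $c,C$ are universal, while $c_k,C_k$ depend only on $k$.

\subsection{Related works}

\paragraph{Risk-sensitive control.} Markov policies are optimal for exponential utilities \citep{howard}. These are essentially the only criteria that ordinary dynamic programming optimizes exactly \citep{marthe23}, and Marthe et al.\ \citep{marthe25} observe large gaps between Markov and optimal policies for tail probabilities. The standard remedy augments the state with the accumulated reward \citep{bauerle,pires} and then discretizes it \citep{bastani,wang,lazzati}. If the running total stays in a unit interval, deterministic rounding to $M$ values has error $O(H/M)$ for Lipschitz criteria, and gives no bound on $\Omega_1$. The recursion behind Theorem~\ref{thm:moment} nests the shortfall risk measures of \citep{follmer}. Nested and static risk measures are compared in \citep{iancu}.

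\paragraph{Branching programs and streaming.} The closest precedent for our first-order upper bound is the theorem of Meka and Zuckerman \citep{meka} that a monotone branching program of length $H$ has $\delta$-sandwiching approximations of width $O(H/\delta)$. Related rounding schemes appear in approximate counting \citep{gopalan} and constrained RL \citep{mcmahan}. Those constructions are built for a prescribed threshold or objective, whereas ours handles all thresholds with one policy. On the side of lower bounds, estimating a sum of coin flips requires polynomial width \citep{bgw}, and mean-square quantization errors are known to accumulate along a network \citep{yang}. Lemma~\ref{lem:stream} is an $L_1$ statement of the latter kind.

\paragraph{Quantization.} Unbiased random rounding underlies dual quantization \citep{pages}, while Lloyd's condition \citep{lloyd} makes each code point the mean of the inputs sent to it. Our higher-order construction arranges for both properties to hold together, up to a small boundary term.

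\section{Finite-Memory Stochastic Dominance}\label{sec:model}

\paragraph{Policies.} A Markov decision process (MDP) has finitely many states and actions, a fixed initial state, and horizon $H\ge3$. At step $t$, the pair $(r_t,s_{t+1})$ is drawn from a finitely supported law $P_t(\cdot\mid s_t,a_t)$. Rewards are arbitrary real numbers, and they may include a discount factor. A general policy $\pi$ may randomize and may use the full history, including past rewards. Its return is $X_\pi=\sum_{t=1}^Hr_t$.

An \emph{$M$-state policy} keeps a memory $m_t\in[M]$, with $m_1$ fixed. Its action is a function of $(t,s_t,m_t,\omega_t)$, and its next memory is a function of $(t,s_t,m_t,r_t,s_{t+1},\omega_t)$. The seeds $\omega_t$ are independent. We denote this class by $\Pi_M$, so $\Pi_1$ consists of the Markov policies.

\paragraph{The dominance gap.} Let $F_X^1(\eta)=\Prob(X\le\eta)$, and let $F_X^k(\eta)=\E(\eta-X)_+^{k-1}/(k-1)!$ for $k\ge2$. We abbreviate $F^1_{X_\pi}$ to $F_\pi$. Following \citep{cen}, with their interval normalized to $[0,1]$, put
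\[
\Omega_k(X,Y)=\max_{\eta\in[0,1]}\big[F_X^k(\eta)-F_Y^k(\eta)\big].
\]
Our object of study is
\[
\Gap_k(H,M)=\sup\ \inf_{\sigma\in\Pi_M}\Omega_k(X_\sigma,X_\pi),
\]
where the supremum is over all MDPs of horizon $H$ and all policies $\pi$ with $X_\pi\in[0,1]$ almost surely. Individual rewards and partial sums are unrestricted.

This quantity turns optimality within $\Pi_M$ into optimality among general policies. Suppose $\Omega_k(X_\sigma,X_{\widehat\sigma})\ge-\epsilon$ for all $\sigma\in\Pi_M$. Then the triangle inequality for $\Omega_k$ gives $\Omega_k(X_\pi,X_{\widehat\sigma})\ge-\epsilon-\Gap_k(H,M)$ for every $\pi$ with return in $[0,1]$.

\paragraph{Two reductions.} Call $x_t=\sum_{u<t}r_u$ the \emph{balance}. Replacing $\pi$ by the conditional law $\pi_t(\cdot\mid s,x)$ of its action given $(s_t,x_t)$ preserves the law of each $(s_t,x_t)$, by induction on $t$ \citep{derman}. We assume that benchmarks have this form.

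Next, a lower bound on $\E f(X_\sigma)$ for all deterministic $\sigma\in\Pi_M$ extends to all of $\Pi_M$, by conditioning on the seeds. Our lower bounds therefore consider only deterministic policies. \emph{Such a policy uses at most $M$ actions at any given step and state.}

\section{Dominance by Imitation}\label{sec:results}

\subsection{Two Constructions}

Both constructions maintain a \emph{virtual} balance. A run reaches step $t$ with virtual balance $z_t$ but stores only a summary of it. From the summary it draws a new value $y_t$, acts as $\pi$ would with that balance, and adds the next reward to obtain $z_{t+1}$. The rules for step $t$ depend on the law of $(s_t,z_t)$, which is determined by the earlier steps.

\paragraph{First order.} Here each run imitates a slightly poorer one. Fix $\rho\ge1$ and let $\theta=1/(1+\rho+\dots+\rho^M)$. Split $(0,1]$ into consecutive intervals $I_0,\dots,I_M$ with $|I_m|=\theta\rho^m$. Let $Q_{t,s}$ be the quantile function of $z_t$ among runs that reach $s_t=s$ and were not declared lost earlier.

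\begin{algorithm}[h]
\caption{Rank imitation at step $t$, state $s$ and memory $m$}\label{alg:rank}
If $t=1$, set $y_t=0$. Otherwise draw $U'$ uniformly from $I_{m-1}$ and set $y_t=Q_{t,s}(U')$.\\
Play $a\sim\pi_t(\cdot\mid s,y_t)$, observe $(r,s')$, and set $z_{t+1}=y_t+r$.\\
If $t<H$, draw a rank $U$ uniformly from $\{u:Q_{t+1,s'}(u)=z_{t+1}\}$ and store the index $m'$ with $U\in I_{m'}$. If $m'=0$, declare the run \emph{lost} and store $1$ instead.
\end{algorithm}

Being lost is a label used in the analysis and is not stored.

\paragraph{Higher orders.} Here the errors should cancel. Let $V_t(s)$ be the largest reward-to-go that can be guaranteed almost surely, with $V_{H+1}=0$. A Markov policy, the \emph{maximin policy}, attains it. In this construction balances are shifted to $x_t+V_t(s_t)$, and $\pi_t$ is reparameterized accordingly. A run \emph{retires} by switching to the maximin policy for good, which takes one memory state. Other runs are \emph{active}.

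Given knots in $[0,1]$, \emph{unbiased rounding} sends $z$ to one of its two neighboring knots $\kappa$, with $\E[\kappa\mid z]=z$. We choose the knots so that rounding is also nearly unbiased in reverse.

\begin{lemma}\label{lem:knots}
Let $z$ be a random variable in $[0,1]$, let $M\ge4$, and put $\lambda=1/(4(M-3)^2)$. There are at most $M-1$ knots for which unbiased rounding satisfies
\[
\E(z-\kappa)^2\le\lambda\qquad\text{and}\qquad\E\big|\E[z-\kappa\mid\kappa]\big|\le2\lambda.
\]
\end{lemma}

We apply the lemma at each $(t,s)$ to the law of $z_t$ among active runs with $s_t=s$ and $z_t<1$. On active runs, let $e_t=z_t-y_t$ and
\[
d_t=\E[e_t\mid s_t,y_t],\qquad v_t=\E[e_t^2\mid s_t,y_t],\qquad h_t=(|d_t|+v_t)/2.
\]

\begin{algorithm}[h]
\caption{Reversible rounding for an active run at step $t$, state $s$ and stored knot $\kappa$}\label{alg:rev}
If $t=1$, set $y_t=z_t=V_1(s)$. Otherwise draw $y_t$ from the conditional law of $z_t$ given $(s,\kappa)$.\\
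With probability $h_t$, \emph{abort}: retire now, with final virtual balance $Z=y_t$.\\
Otherwise play $a\sim\pi_t(\cdot\mid s,y_t)$, observe $(r,s')$, and set $z_{t+1}=y_t+r+V_{t+1}(s')-V_t(s)$.\\
If $t=H$ or $z_{t+1}\ge1$, retire with $Z=z_{t+1}$. Otherwise store an unbiased rounding of $z_{t+1}$.
\end{algorithm}

\subsection{Theoretical Analysis}

\begin{theorem}\label{thm:main}
Let $H\ge3$ and $M\ge1$.
\begin{enumerate}
\item[(a)] $c\min\{H/M,\ 1/\log^2H\}\le\Gap_1(H,M)\le(H-1)/(M+1)$.
\item[(b)] $\Gap_2(H,M)\le C\sqrt H/M$, and $\Gap_k(H,M)\le C_kH/M^2$ for $k\ge3$.
\item[(c)] If $M\ge H^{3/2}$, then $\Gap_2(H,M)\ge c\sqrt H/M$, and $\Gap_k(H,M)\ge c_kH/M^2$ for $k\ge3$.
\end{enumerate}
\end{theorem}

An additive gap says little about rare failures. The next theorem controls them in relative terms, with no assumption on the range of the return.

\begin{theorem}\label{thm:tail}
Let $H\ge3$.
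\begin{enumerate}
\item[(a)] For every MDP, policy $\pi$, $M\ge1$ and $\rho\ge1$, Algorithm~\ref{alg:rank} defines $\sigma\in\Pi_M$ with
\[
F_\sigma(\eta)\le\rho^{H-1}F_\pi(\eta)+\frac{H-1}{1+\rho+\dots+\rho^M}\qquad\text{for all }\eta\in\mathbb R.
\]
\item[(b)] Let $0<\delta\le\epsilon\le1$. Then $\lceil\frac H\epsilon\log(1+\frac\epsilon\delta)\rceil$ states always suffice for $F_\sigma\le e^\epsilon F_\pi+\delta$. If $\epsilon\le c/\log^2H$, some instance requires $c\frac H\epsilon\log(1+\frac\epsilon\delta)$ states.
\item[(c)] For every MDP, $\pi$, $M$ and $\eta$, some $\sigma\in\Pi_M$ has $F_\sigma(\eta)\le H\,F_\pi(\eta)^{M/(M+H-1)}$. This fails for every larger exponent, even if the factor $H$ is replaced by an arbitrary constant depending on $H$ and $M$.
\end{enumerate}
\end{theorem}

One might hope to replace the range of the benchmark in Theorem~\ref{thm:main}(b) by its standard deviation. Our last theorem rules this out and identifies the moment that is needed.

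\begin{theorem}\label{thm:moment}
Let $H\ge3$ and $q\ge1$.
\begin{enumerate}
\item[(a)] For every MDP, policy $\pi$ and target $\eta$, some deterministic Markov policy $\sigma$ satisfies
\[
\|(\eta-X_\sigma)_+\|_q\le\|(\eta-X_\pi)_+\|_{qH}.
\]
\item[(b)] For every $M$ there is $\beta=\beta(H,M)>0$ with the following property. For all $1\le p<qH$ and $\epsilon>0$, some MDP has a policy with $\|X_\pi\|_p\le\epsilon$, while $\E(-X_\sigma)_+^q\ge\beta/2$ for all $\sigma\in\Pi_M$.
\end{enumerate}
In particular, some Markov policy always achieves $\Omega_2(X_\sigma,X_\pi)\le\|X_\pi-\E X_\pi\|_H$. For $1\le p<H$ and fixed $M$, no bound by a constant multiple of $\|X_\pi-\E X_\pi\|_p$ holds over $\Pi_M$.
\end{theorem}

We add three comments on these results.
\begin{itemize}
\item At second order, rounding errors of opposite signs cancel, which explains the factor $\sqrt H$. At first order, an MDP can make each error much larger than all earlier ones. The policy must then round in one direction and pay at every step.
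\item From third order on, a linear term in the error must also vanish. For this the accumulated error has to be nearly centered \emph{given the final virtual balance}. Lemma~\ref{lem:knots} makes it nearly a martingale in reverse time. The abort step stops rare runs on which drift or variance builds up.
\item The theorems count the memory carried between steps. The constructions use exact laws of the virtual balance, and we make no claim about the time needed to compute them. The lower bounds use more than $M$ actions, and the first-order ones use rewards of exponentially different sizes.
\end{itemize}

\section{Conclusion}

The memory cost of stochastic dominance depends on its order. For benchmarks with return in $[0,1]$ and a gap $\delta$ that is sufficiently small in terms of $H$, the number of states needed is of order $H/\delta$, $\sqrt H/\delta$ and $\sqrt{H/\delta}$ for $k=1$, $k=2$ and $k\ge3$. The exact additive rates for $M$ below the thresholds of Theorem~\ref{thm:main} remain open, as does learning such policies efficiently from samples.

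\begin{thebibliography}{99}\small
\bibitem{bastani} O. Bastani, Y. J. Ma, E. Shen, and W. Xu. Regret bounds for risk-sensitive reinforcement learning. \emph{NeurIPS}, 2022.
\bibitem{bauerle} N. B\"auerle and U. Rieder. More risk-sensitive Markov decision processes. \emph{Math. Oper. Res.}, 2014.
\bibitem{bgw} M. Braverman, S. Garg, and D. Woodruff. The coin problem with applications to data streams. \emph{FOCS}, 2020.
\bibitem{burkholder} D. Burkholder. Distribution function inequalities for martingales. \emph{Ann. Probab.}, 1973.
\bibitem{cen} S. Cen, J. Mei, H. Dai, D. Schuurmans, Y. Chi, and B. Dai. Beyond expectations: Learning with stochastic dominance made practical. arXiv:2402.02698, 2024.
\bibitem{derman} C. Derman and R. Strauch. A note on memoryless rules for controlling sequential control processes. \emph{Ann. Math. Statist.}, 1966.
\bibitem{follmer} H. F\"ollmer and A. Schied. Convex measures of risk and trading constraints. \emph{Finance Stoch.}, 2002.
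\bibitem{gopalan} P. Gopalan, A. Klivans, R. Meka, D. \v Stefankovi\v c, S. Vempala, and E. Vigoda. An FPTAS for \#knapsack and related counting problems. \emph{FOCS}, 2011.
\bibitem{howard} R. Howard and J. Matheson. Risk-sensitive Markov decision processes. \emph{Management Sci.}, 1972.
\bibitem{iancu} D. Iancu, M. Petrik, and D. Subramanian. Tight approximations of dynamic risk measures. \emph{Math. Oper. Res.}, 2015.
\bibitem{lazzati} F. Lazzati and A. M. Metelli. Imitation learning as return distribution matching. arXiv preprint, 2025.
\bibitem{lloyd} S. Lloyd. Least squares quantization in PCM. \emph{IEEE Trans. Inform. Theory}, 1982.
\bibitem{marthe23} A. Marthe, A. Garivier, and C. Vernade. Beyond average return in Markov decision processes. \emph{NeurIPS}, 2023.
\bibitem{marthe25} A. Marthe, S. Bounan, A. Garivier, and C. Vernade. Efficient risk-sensitive planning via entropic risk measures. arXiv:2502.20423, 2025.
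\bibitem{mcmahan} J. McMahan. Deterministic policies for constrained reinforcement learning in polynomial time. \emph{NeurIPS}, 2024.
\bibitem{meka} R. Meka and D. Zuckerman. Pseudorandom generators for polynomial threshold functions. \emph{SIAM J. Comput.}, 2013.
\bibitem{pages} G. Pag\`es and B. Wilbertz. Intrinsic stationarity for vector quantization: Foundation of dual quantization. \emph{SIAM J. Numer. Anal.}, 2012.
\bibitem{pires} B. \'A. Pires et al. Optimizing return distributions with distributional dynamic programming. \emph{JMLR}, 2025.
\bibitem{wang} K. Wang, N. Kallus, and W. Sun. Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. \emph{ICML}, 2023.
\bibitem{yang} Y. Yang, P. Grover, and S. Kar. Rate distortion for lossy in-network linear function computation and consensus. \emph{IEEE Trans. Inform. Theory}, 2017.
\end{thebibliography}

\appendix

\section{Proof of the First-Order Upper Bounds}

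Let $\mu_t$ be the law of $(s_t,x_t)$ under $\pi$, and let $K_t$ be its transition kernel, so that $\mu_{t+1}=\mu_tK_t$. Let $\nu_t$ be the sub-probability law of $(s_t,z_t)$ on runs of Algorithm~\ref{alg:rank} that are not lost before the rank of $z_t$ is drawn. Then $\nu_2=\mu_2$.

Fix $2\le t\le H$. On these runs the rank $U$ is uniform on $(0,1]$ given $s_t$, so the run is lost at this point with conditional probability $\theta$. On the remaining runs, $U'$ has sub-probability density $\rho$ on $I_0\cup\dots\cup I_{M-1}$. Hence the law of $(s_t,y_t)$ on them is at most $\rho\nu_t$, and $\nu_{t+1}\le\rho\nu_tK_t$. By induction, $\nu_{H+1}\le\rho^{H-1}\mu_{H+1}$.

A run that is never lost has $U'\le U$, and so $y_t\le z_t$, at every step. Its return is $z_{H+1}+\sum_{t=2}^H(z_t-y_t)\ge z_{H+1}$. Therefore $F_\sigma\le\rho^{H-1}F_\pi+(H-1)\theta$, which is Theorem~\ref{thm:tail}(a).

The other upper bounds follow by choosing $\rho$.
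\begin{itemize}
\item For Theorem~\ref{thm:main}(a), take $\rho=1$.
\item For Theorem~\ref{thm:tail}(b), take $\rho=1+\epsilon/(H-1)$. Then $\rho^{H-1}\le e^\epsilon$ and $\log\rho\ge\epsilon/H$, and the additive term equals $\epsilon/(\rho^{M+1}-1)$.
\item For Theorem~\ref{thm:tail}(c), take $\rho=F_\pi(\eta)^{-1/(M+H-1)}$ and use $\theta\le\rho^{-M}$. If $F_\pi(\eta)=0$, use the maximin policy. \qed
\end{itemize}

\section{Proof of Theorem~\ref{thm:main}(b)}

For $M\le3$ the maximin policy suffices, since it has $X_\sigma\ge0$ and hence $\Omega_k\le1$. For $M\ge4$ use Algorithm~\ref{alg:rev}, and note that $\lambda\le4/M^2$.

On active runs, $(s_t,y_t)$ and $(s_t,z_t)$ have the same law. By induction, this sub-probability law is at most the law of the state and shifted balance under $\pi$. Since $X_\pi\ge0$, that shifted balance is nonnegative. So $z_t\ge0$, and Lemma~\ref{lem:knots} applies.

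Set $e_t=d_t=v_t=h_t=0$ on runs that retired before step $t$, and let $\mathcal E=\sum_te_t$. At retirement the true shifted balance equals $Z+\mathcal E$. Therefore
\begin{equation}\label{eq:real}
X_\sigma\ge Z+\mathcal E.
\end{equation}

\paragraph{Step 1: aborts are rare.} Given the state and the knot, $z_t$ and $y_t$ are independent and identically distributed. Lemma~\ref{lem:knots} thus gives $\E v_t\le2\lambda$. Also $\E[\kappa-y_t\mid s_t,y_t]=0$, so $d_t$ is a conditional expectation of $\E[z_t-\kappa\mid s_t,\kappa]$, and $\E|d_t|\le2\lambda$. With $A=\sum_th_t$, the abort probability is
\[
\alpha=\E A\le\min\{1,\ 8H/M^2\}.
\]
Given the past up to the draw of $y_t$, the expectation of $\sum_{u\ge t}h_u$ is the probability of aborting at step $t$ or later. It is therefore at most one. Since $A^j\le j!\sum_{t_1\le\dots\le t_j}h_{t_1}\cdots h_{t_j}$, summing out the last index repeatedly gives $\E A^j\le j!\,\alpha$.

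\paragraph{Step 2: a reverse martingale.} Let $\mathcal G_t$ be generated by $(s_t,y_t)$ and all later variables of the algorithm. For a run that retired earlier, $\mathcal G_t$ records only that fact and $Z$. These $\sigma$-fields decrease in $t$, and $Z,e_{t+1},\dots,e_H$ are $\mathcal G_t$-measurable.

The future depends on the past only through $(s_t,y_t)$. Hence $\E[e_t\mid\mathcal G_t]=d_t$ and $\E[e_t^2\mid\mathcal G_t]=v_t$, and $D_t=e_t-d_t$ are martingale differences in reverse time. For $j\ge2$, the Burkholder--Rosenthal inequality \citep{burkholder} states that
\[
\E\Big|\sum_tD_t\Big|^j\le C_j\Big(\E\Big(\sum_t\E[D_t^2\mid\mathcal G_t]\Big)^{j/2}+\sum_t\E|D_t|^j\Big).
\]
We have $|D_t|\le2$, $\sum_tv_t\le2A$ and $\sum_t|d_t|\le2A$. By Step 1, $\E|\mathcal E|^j\le C_j'\alpha$ for even $j$, and then for all $j\ge2$. Moreover, every function $f$ with $|f|\le1$ satisfies
\begin{equation}\label{eq:linear}
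|\E[f(Z)\mathcal E]|=\Big|\E\Big[f(Z)\sum_td_t\Big]\Big|\le2\alpha.
\end{equation}

\paragraph{Step 3: comparison.} Fix $\eta\in[0,1]$ and let $\phi(x)=(\eta-x)_+^{k-1}/(k-1)!$. Aborted runs have $\phi(Z)\le1$, and runs with $Z\ge1$ have $\phi(Z)=0$. On all other runs, the law of $Z$ is at most that of $X_\pi$. Thus $\E\phi(Z)\le\E\phi(X_\pi)+\alpha$.

For $k=2$, \eqref{eq:real} gives $\Omega_2\le\alpha+\E|\mathcal E|\le C\sqrt\alpha$. For $k\ge3$, Taylor's theorem and $Z\ge0$ give
\[
\phi(Z+\mathcal E)\le\phi(Z)+\phi'(Z)\mathcal E+C_k(\mathcal E^2+|\mathcal E|^{k-1}),\qquad|\phi'(Z)|\le1.
\]
With \eqref{eq:real} and \eqref{eq:linear}, this yields $\Omega_k\le C_k'\alpha$. \qed

\subsection{Proof of Lemma~\ref{lem:knots}}

For $a<b$ let $w(a,b)=\E[(z-a)_+(b-z)_+]/(b-a)$. This is continuous in $b$, and
\[
w(a,b)\le\tfrac14(b-a)\,\Prob(a<z<b).
\]
Start from $\kappa_0=0$. If $w(\kappa_i,1)\le\lambda$, set $\kappa_{i+1}=1$ and stop. Otherwise choose $\kappa_{i+1}<1$ with $w(\kappa_i,\kappa_{i+1})=\lambda$. If the second case occurs $n$ times, the displayed bound and Cauchy--Schwarz give $n\sqrt\lambda\le1/2$. So $n\le M-3$, and there are at most $M-1$ knots.

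Write $w_i=w(\kappa_i,\kappa_{i+1})$, with $w_{-1}=w_{n+1}=0$. Direct calculation gives
\[
\E(z-\kappa)^2=\sum_i(\kappa_{i+1}-\kappa_i)w_i\le\lambda,\qquad\E[(z-\kappa)\one\{\kappa=\kappa_i\}]=w_i-w_{i-1}.
\]
The sequence $0,\lambda,\dots,\lambda,w_n,0$ has total variation at most $2\lambda$. \qed

\section{Proof of the First-Order Lower Bounds}

\begin{lemma}\label{lem:hard}
Let $n=H-1$ and $R=\lceil2+\ln n\rceil$. Let $J\ge1$ and $\Lambda\ge32nR^2$ be integers. There are an MDP, a policy $\pi$, a threshold $\eta$ and a number $p_0\ge2^{-J-3}$ such that $F_\pi(\eta)\le2p_0$ and
\[
F_\sigma(\eta)\ge F_\pi(\eta)+\frac{p_0n}{100\Lambda}\qquad\text{for all }\sigma\in\Pi_M\text{ with }M\le J\Lambda/2.
\]
\end{lemma}

For Theorem~\ref{thm:main}(a), take $J=1$ and $\Lambda=\max\{2M,32nR^2\}$, and map all rewards into $[0,1/H]$ by one increasing affine function.

For Theorem~\ref{thm:tail}(b), take $J=\lfloor\log_2(2\epsilon/\delta)\rfloor$ and $\Lambda=\lfloor n/(2001\epsilon)\rfloor$. This is allowed when $\epsilon\le10^{-5}/R^2$. Then $\delta\le16\epsilon p_0$, so
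\[
(e^\epsilon-1)F_\pi(\eta)+\delta\le20\epsilon p_0<\frac{p_0n}{100\Lambda}.
\]
Hence more than $J\Lambda/2\ge c\frac H\epsilon\log(1+\frac\epsilon\delta)$ states are needed.

\subsection{Proof of Lemma~\ref{lem:hard}}

\paragraph{Step 1: noise with a small mean that spreads quickly.} Let $L=\min\{\lceil1/U\rceil,n\}$ with $U$ uniform on $(0,1)$. Given $L$, let $\xi$ be uniform on $[RL]$. Since $\E L\le2+\ln n$, the mean $b=\E\xi$ lies in $[1,R^2]$. In particular $\Lambda\ge32nb$.

Let $S_j=\xi_1+\dots+\xi_j$ be a sum of independent copies. Condition on $L_1,\dots,L_j$ and shift the summand with the largest range. Since $1/L\le U+1/n$,
\begin{equation}\label{eq:tv}
\sum_{j=1}^{n-1}d_{\rm TV}(S_j,S_j+1)\le\sum_{j=1}^{n-1}\frac1R\Big(\frac1{j+1}+\frac1n\Big)\le1.
\end{equation}

\paragraph{Step 2: the MDP.} Let $g(z)=\frac12\min\{1,2^{z/\Lambda}\}$. The first step draws an integer $Z_1\in(-(J+2)\Lambda,-2\Lambda]$ with probability proportional to $1/g(Z_1)$, and pays $-2^{Z_1}$. Put $p_0=\E g(Z_1)\ge2^{-J-3}$. Let $\bar\E$ denote expectation when $Z_1$ is instead uniform on its $J\Lambda$ values, so that $\E[g(Z_1)Y]=p_0\bar\E Y$ for every $Y$.

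Rounds $t=1,\dots,n$ follow, all in a single active state. The action is an integer $a_t\in[-(J+2)\Lambda,Rn^2]$.
\begin{itemize}
\item With probability $1/(n-t+1)$, the run ends. It is paid $0$ with probability $g(a_t)$ and $2^{a_t}$ otherwise.
\item Otherwise it is paid $2^{a_t}-2^{a_t+\xi_t}$ and continues.
\end{itemize}
The final round is uniform on $[n]$ and independent of $Z_1$ and the $\xi_t$. We define all variables along the run that continues for as long as possible. A run \emph{fails} if its return is negative, and $\eta$ is the largest negative return that can occur.

The benchmark plays $a_t=Z_t^0:=Z_1+S_{t-1}$. Its balance before round $t$ is $-2^{Z_t^0}$. Since $\xi\le\Lambda$,
\[
F_\pi(\eta)=\frac1n\sum_t\E g(Z_t^0)\le p_0(1+b/\Lambda)^n\le2p_0.
\]

Now fix a deterministic $\sigma\in\Pi_M$, and let $\mathcal A_t$ be the set of at most $M$ actions it uses in round $t$. Define $Z_{t+1}=\max\{Z_t,a_t+\xi_t\}$. The balance before round $t$ is less than $-2^{Z_t-1}$. Call round $t$ a \emph{skip} if $a_t<Z_t$. A run that ends in a skip fails. With $o_t=(a_t-Z_t)_+$, we can write
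\[
Z_{t+1}=Z_t+\xi_t+o_t-d_t,\qquad0\le d_t\le\xi_t\one\{t\text{ is a skip}\}.
\]
Let $K$ be the number of skips. Put $O_t=\sum_{u\le t}o_u$, $m=\lceil n/2\rceil$ and $W=\min\{O_m,n\}$.

\paragraph{Step 3: the policy often overshoots or skips.} Let $\Phi_t(z)=\sum_{u=t}^m\Prob(z+S_{u-t}\in\mathcal A_u)$. By \eqref{eq:tv}, each $\Phi_t$ is $2$-Lipschitz. Also $\bar\E\Phi_1(Z_1)\le mM/(J\Lambda)\le m/2$. Write $\E_t$ for expectation over $\xi_t$. For $t<m$,
\begin{align*}
\one\{Z_t\in\mathcal A_t\}&=\Phi_t(Z_t)-\E_t\Phi_{t+1}(Z_t+\xi_t)\\
&\le\Phi_t(Z_t)-\E_t\Phi_{t+1}(Z_{t+1})+2o_t+2b\one\{t\text{ is a skip}\}.
\end{align*}
Let $\tau$ be the first $t\le m$ with $O_t>n$, or $m$ if there is none. The event $\{t<\tau\}$ is determined before $\xi_t$ is drawn. Sum the inequality over $t<\tau$, and use $\one\{Z_\tau\in\mathcal A_\tau\}\le\Phi_\tau(Z_\tau)$ and $O_{\tau-1}\le W$. This gives
\[
\bar\E\sum_{t\le\tau}\one\{Z_t\in\mathcal A_t\}\le m/2+2\bar\E W+2b\,\bar\E K.
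\]
There are at most $W$ rounds in $(\tau,m]$, because $\tau<m$ implies $W=n$. A round with $Z_t\notin\mathcal A_t$ is a skip or has $o_t\ge1$, so there are at most $W+K$ such rounds in $[m]$. Adding the three counts gives $m\le m/2+4\bar\E W+3b\,\bar\E K$. Hence
\begin{equation}\label{eq:count}
\bar\E[W+bK]\ge n/16.
\end{equation}

\paragraph{Step 4: both are costly.} A run that ends in round $t$ fails with conditional probability at least $g(Z_t+o_t)+\frac12\one\{t\text{ is a skip}\}$. Let $D=\sum_td_t$, so that $\E D\le b\,\E K$. The function $g$ is nondecreasing and $1/(2\Lambda)$-Lipschitz, so
\[
g(Z_t+o_t)\ge g(Z_t^0+O_t)-D/(2\Lambda).
\]
The event $B=\{S_{n-1}\le\Lambda\}$ has probability at least $31/32$, by Markov's inequality. On $B$ we have $Z_t^0+W\le0$. For $t\ge m$ it follows that $g(Z_t^0+O_t)\ge g(Z_t^0)+g(Z_1)W\ln2/\Lambda$ on $B$. At least half of the rounds have $t\ge m$. Using $\Lambda\ge32nb$ and then \eqref{eq:count},
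\begin{align*}
F_\sigma(\eta)-F_\pi(\eta)&\ge\E\Big[\frac K{2n}-\frac{bK}{2\Lambda}+\frac{\ln2}{2\Lambda}g(Z_1)W\one_B\Big]\\
&\ge\frac{p_0\ln2}{2\Lambda}\,\bar\E[bK+W\one_B]\ge\frac{p_0\ln2}{2\Lambda}\Big(\frac n{16}-\frac n{32}\Big)\ge\frac{p_0n}{100\Lambda}.
\end{align*}
This proves the lemma. \qed

\subsection{Optimality of the Exponent in Theorem~\ref{thm:tail}(c)}

Fix an integer $K\ge2$ and $\vartheta\in(0,1)$. Put
\[
A=KM,\quad N=A+(H-1)(K-1),\quad\beta=\frac1{2(N+1)},\quad D_t(u)=(N+1)^t(N+1-u).
\]
There is one active state, with actions $j\in\{0,\dots,N\}$. At step $t$, action $j$ earns $D_t(j)$. Then, for each $v\in\{0,\dots,j\}$, with probability $\beta\vartheta^{j-v}$ the run is also charged $D_{t+1}(v)$ and stays active at \emph{level} $v$. Otherwise, with probability at least $1/2$, it ends. There are two exceptions: step $1$ forces $j=N$ and omits the earning, and step $H$ allows only $v=0$. A run fails if its return is negative.

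The benchmark plays its current level. It fails only when it is charged at step $H$, which has probability at most $\vartheta^N$. Under any policy, the balance at level $u$ before step $t$ is less than $-D_t(u)+(N+1)^t$. So a run fails if it plays $j>u$ and then ends, or if it is charged at step $H$.

Define the \emph{weight} of a history as the sum of the exponents $j-v$ along it. Fix a deterministic $\sigma\in\Pi_M$, and suppose that no failing run has weight at most $A$. Consider an active history of weight $m<A$ and level $u$. It must play some $j\le u$. Moreover $m+j>A$, since otherwise it could move to level $0$, stay there, and fail with weight $m+j$.

For $0\le m<A$, let $f_t(m)$ be the minimum of $m'+j$ over active histories of weight $m'\le m$ that play $j$ at step $t$. Then $f_t$ is nonincreasing, $f_1\equiv N$, and $f_t>A$. For $t<H$ and each $m$, some history of weight exactly $m$ reaches step $t+1$ at level $f_t(m)-m$. Let $j_m\le f_t(m)-m$ be its action.

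Partition the $A$ weights into at most $M$ classes according to $j_m$. If $m$ lies in a class $I$ with smallest element $m_1$ and largest element $m_2$, then
\[
f_{t+1}(m)\le m_1+j_{m_2}\le f_t(m_2)-(m_2-m_1)\le f_t(m)-(|I|-1).
\]
Since $\sum_I|I|(|I|-1)\ge A(K-1)$, the average of $f_t$ drops by at least $K-1$ at each step. So the average of $f_H$ is at most $A$, a contradiction.

Every $\sigma\in\Pi_M$ therefore fails with probability at least $\beta^H\vartheta^A$. Letting $\vartheta\to0$ excludes all exponents above $A/N$, and $A/N\to M/(M+H-1)$ as $K\to\infty$. \qed

\section{Proof of Theorem~\ref{thm:main}(c)}

\begin{lemma}\label{lem:stream}
Let $n\ge1$ and $R=\lceil\sqrt n\rceil$. Let $\zeta_0$ be uniform on $[32M]$ and $\zeta_1,\dots,\zeta_n$ uniform on $[R]$, all independent, and put $S_t=\sum_{u\le t}\zeta_u$. Suppose $m_0\in[M]$ is a function of $\zeta_0$, and $m_{t+1}\in[M]$ is a function of $(t,m_t,\zeta_{t+1})$. Then every function $\widehat S$ of $m_n$ satisfies $\E|S_n-\widehat S|\ge\sqrt n/16$.
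\end{lemma}

\begin{proof}
Let $\psi$ be the Huber function that equals $x^2/2$ for $|x|\le2\sqrt n$ and continues linearly outside this interval. Let $c_t(m)$ minimize $\E[\psi(S_t-c)\mid m_t=m]$ over $c$. Put $e_t=S_t-c_t(m_t)$ and $u_t=e_{t+1}-e_t$.

The increment $u_t$ is a function of $(m_t,\zeta_{t+1})$, and $\E[\psi'(e_t)\mid m_t]=0$. Hence $\E[\psi'(e_t)u_t]=0$. The remainder $\psi(e+u)-\psi(e)-\psi'(e)u$ is nonnegative, and it is at least $1/2$ when $|e|\le\sqrt n$ and $|u|\ge1$. So
\[
\E\psi(e_{t+1})-\E\psi(e_t)\ge\tfrac12\Prob(|e_t|\le\sqrt n,\ |u_t|\ge1).
\]
Suppose $\E\psi(e_n)\le n/8$. Then $\E\psi(e_t)\le n/8$ for all $t$, so $\Prob(|e_t|>\sqrt n)\le1/4$.

Fix one of the at most $M$ values of $c_{t+1}$. If $c_{t+1}(m_{t+1})$ takes this value while $|e_t|\le\sqrt n$ and $|u_t|<1$, then $S_t$ lies in a fixed open interval of length $4R$. This has probability at most $4R/(32M)$. Given the past, at most two values of $\zeta_{t+1}$ then qualify. Therefore
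\[
\Prob(|e_t|\le\sqrt n,\ |u_t|<1)\le M\cdot\frac{4R}{32M}\cdot\frac2R=\frac14.
\]
Each step thus adds at least $1/4$, so $\E\psi(e_n)\ge n/4$, a contradiction. We conclude that $\E\psi(S_n-\widehat S)\ge\E\psi(e_n)>n/8$. The claim follows from $\psi(x)\le2\sqrt n|x|$.
\end{proof}

Take $n=H-2$. Since $M\ge H^{3/2}$, we have $S_n\le34M$. Build a one-state MDP whose first $H-1$ steps involve no decision and pay $\zeta_t/(136M)$, with an extra $1/4$ at the first step. The balance $x$ before the last step lies in $[1/4,1/2]$. The last action $a$ ranges over the support of $x$, and the benchmark plays $a=x$. By Lemma~\ref{lem:stream}, every $\sigma\in\Pi_M$ has
\begin{equation}\label{eq:est}
\E|x-a|\ge c\sqrt H/M.
\end{equation}

\paragraph{Order two.} Let the last reward be $B-a$ with $B\sim\mathrm{Bernoulli}(a)$. All policies have the same mean, and $X_\pi\in\{0,1\}$. The gap at $\eta=0$ is $\E(-X_\sigma)_+\ge\frac12\E(a-x)_+$. By equality of the means, the gap at $\eta=1$ is $\E(X_\sigma-1)_+\ge\frac14\E(x-a)_+$. So $\Omega_2\ge\frac18\E|x-a|$, and \eqref{eq:est} applies.

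\paragraph{Higher orders.} Put $q=k-1\ge2$. Let the last reward be $(1-a)Y$, where $Y\in\{-1/4,1/4\}$ has the law determined by $\E[Y(1-Y)^{q-1}]=0$. Then $X_\pi\in[0,1]$. For $x,a\in[1/4,1/2]$, the shortfall $1-x-(1-a)Y$ exceeds $1/4$. Its $q$-th moment, as a function of $a$, has derivative zero at $a=x$ and second derivative at least $2\cdot4^{-q}$. The gap at $\eta=1$ is therefore at least $4^{-q}\E(x-a)^2/q!$, which is at least $c_kH/M^2$ by \eqref{eq:est}. \qed

\section{Proof of Theorem~\ref{thm:moment}}

\paragraph{Part (a).} Let $\ell=\|(\eta-X_\pi)_+\|_{qH}/H$. If $\ell=0$, use the maximin policy. Otherwise put $U_{H+1}=0$ and
\[
U_t(s)=\max_a\ \max\big\{v:\ \E[(v-r_t-U_{t+1}(s_{t+1}))_+^q\mid s_t=s,a_t=a]\le\ell^q\big\}.
\]
Let $\sigma$ play a maximizing action. The residuals $\Delta_t=U_t(s_t)-r_t-U_{t+1}(s_{t+1})$ sum to $U_1(s_1)$ minus the return. Under $\sigma$, Minkowski's inequality gives $\|(U_1(s_1)-X_\sigma)_+\|_q\le H\ell$.

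Under any policy, the conditional mean of $(\Delta_t)_+^q$ given the past is at least $\ell^q$. The tower property and the AM--GM inequality give
\[
\ell^{qH}\le\E_\pi\prod_t(\Delta_t)_+^q\le H^{-qH}\,\E(U_1(s_1)-X_\pi)_+^{qH}.
\]
The map $v\mapsto\|(v-X_\pi)_+\|_{qH}$ is strictly increasing wherever it is positive. Hence $U_1(s_1)\ge\eta$, which proves (a).

\paragraph{Part (b).} Take a complete $M$-ary tree with $M^{H-1}$ leaves. Its internal nodes are states, visited at steps $2,\dots,H$, with the root last. Let $1/(2\beta)$ be their number. Put $L_0=1$, give leaf $i\ge1$ a scale $L_i\ge4L_{i-1}$, and let $w_i=(L_{i-1}/L_i)^q$. We choose the scales to grow fast enough that $\sum_iw_i\le1/2$.

At step $1$, with probability $w_i$, the run is paid $-4L_i$ and moves to the parent of leaf $i$ with \emph{label} $i$. With the remaining probability it picks a uniform internal node, waits without reward, and enters that node at its step with label $0$. Labels are not part of the state.

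At a node visited at step $t$, action $0$ ends the run with no reward. There is also an action $j$ for each leaf $j$ below the node. With probability $1-w_j$, it pays $2^tL_j$ and ends the run. Otherwise it pays $-2^tL_j$, and the run moves to the parent with label $j$, or ends if the node is the root.

The benchmark plays its label. Its return is zero unless it loses at all $H$ steps, so
\[
\E|X_\pi|^p=2^{(H+1)p}\sum_iL_{i-1}^{qH}L_i^{p-qH}.
\]
As $p<qH$, this is at most $\epsilon^p$ when the scales grow fast enough.

Fix a deterministic $\sigma\in\Pi_M$, and suppose $\E(-X_\sigma)_+^q<\beta/2$. Call a history with label $i$ \emph{heavy} if its probability is at least $\beta L_i^{-q}$. A history with label $i\ge1$ has balance at most $-2^{t-1}L_i$ at step $t$. If it plays $j<i$, it ends with return at most $-L_i$ with probability at least $1/2$. So heavy histories play $j\ge i$.

We claim that every node sends a heavy history upward, labeled by a leaf below it. This holds for the leaves. If it holds for the children of a node, then the node receives $M+1$ heavy histories with distinct labels, counting the one with label $0$. The policy uses at most $M$ actions there, so one of these histories plays some $j>i$. Losing that gamble produces a history with label $j$ and probability at least $\beta L_i^{-q}w_j\ge\beta L_j^{-q}$, which proves the claim. At the root, this history ends with return at most $-L_j$. It contributes at least $\beta$ to $\E(-X_\sigma)_+^q$, a contradiction.

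\paragraph{The second-order gap.} Apply (a) with $q=1$ and $\eta=\mu:=\E X_\pi$. For every $y$, we have $F^2_{X_\sigma}(y)\le F^2_{X_\sigma}(\mu)+(y-\mu)_+$ and $F^2_{X_\pi}(y)\ge(y-\mu)_+$. Hence $\Omega_2(X_\sigma,X_\pi)\le\|X_\pi-\mu\|_H$. Conversely, in (b) with $q=1$ the gap at threshold $0$ is at least $\beta/2-\epsilon$, while $\|X_\pi-\mu\|_p\le2\epsilon$. \qed

\end{document}
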